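# Exact Minimax Reduced-Bias Estimation of the Extreme Value Index without Estimating the Second-Order Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a reduced-bias estimator of a positive extreme value index $\gamma$, built from least squares fits to the $k$ largest log-spacings. It needs no estimate of the second-order parameter $\rho$, and the bias may be much larger than the standard error. Suppose that the bias consists of at most $p$ power terms with unknown exponents not exceeding $\rho_0<0$. We show that the absolute error is asymptotically stochastically smaller than that of a centred normal variable with variance $\gamma^2k^{-1}\{(1-\rho_0)/\rho_0\}^{4p}$, uniformly in the exponents and coefficients. This bound is the best possible at every confidence level, and the associated interval has minimax expected length. For $p=1$ the estimator has a closed form. The results correct and extend the limit theorem of Ocran, Minkah and Doku-Amponsah (2021).

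## 1. Introduction

Extreme value analysis assesses events that are rarer than most of what has been observed, such as very large insurance claims, market losses and floods. Estimates of high quantiles and return periods depend on the extreme value index (EVI) $\gamma$. We treat the Pareto-type case $\gamma>0$, in which the tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$ satisfies
$$U(t)=t^{\gamma}\ell(t)$$
with $\ell$ slowly varying.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$. The weighted log-spacings are
$$Z_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}},\qquad 1\le j\le k,$$
where throughout $k\to\infty$ and $k/n\to0$. Their mean is the estimator of Hill (1975). Its bias is described by the following condition.

**Assumption ($R_\ell$).** *There are $\rho<0$ and a function $b$ of eventually constant sign, with $|b|$ regularly varying of index $\rho$, such that for all $x>0$*
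$$\lim_{t\to\infty}\frac{\log\ell(tx)-\log\ell(t)}{b(t)}=\frac{x^\rho-1}{\rho}.$$

It leads to the approximate regression model of Feuerverger and Hall (1999) and Beirlant et al. (1999, 2002),
$$Z_j\approx\gamma+b(n/k)\,(j/k)^{-\rho}+\epsilon_j. \tag{1}$$

Ocran, Minkah and Doku-Amponsah (2021) fit (1) by weighted least squares (WLS) with weights $1-j/(k+1)$. Their main theorem assumes a consistent external estimator of $\rho$ and $\sqrt k\,b(n/k)\to0$. It states that $\sqrt k(\hat\gamma_{wls}-\gamma)\to_d N(0,4\gamma^2/3)$. This variance omits the variability of the fitted slope: at $\rho=-1$ the correct value is $24\gamma^2/5$ (Section 3.2). Both hypotheses are also restrictive. One requires the bias to be negligible before it is removed. The other then requires information about $\rho$ from well beyond the $k$ observations being fitted.

The unknown $\rho$ has been handled in several ways. First, it can be estimated at a level of larger order than $k$ (Gomes and Martins, 2002; Caeiro et al., 2005; Henriques-Rodrigues et al., 2026). The resulting limit theorems concern a fixed $F$ and rely on the tail model at that larger level. Second, it can be fitted jointly with $\gamma$ (Feuerverger and Hall, 1999). This gives the variance $\gamma^2\{(1-\rho)/\rho\}^4$ when $\sqrt k\,|b(n/k)|\to\infty$, but $\rho$ is not identified when that quantity stays bounded. Third, one can assume only an envelope for the bias, at the cost of a slower rate (Hall and Welsh, 1984; Drees, 2001).

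Lastly, and closest to this paper, Zhou (2026) constructs confidence sets of length $O_P(k^{-1/2})$ that are valid uniformly in the size of the bias when $\rho$ lies in a known interval. For the Gaussian limit of a finite array of estimators, Zhou finds the minimax expected length as the standardised bias tends to infinity. Whether that value is minimax over all sizes of the bias is left open.

We answer the corresponding question for the full sample, and for any number of bias terms. Put $s=(1-\rho_0)/|\rho_0|$, where $\rho_0<0$ is an upper bound for $\rho$. Our results go beyond the work above in three respects.

- **i.** Both hypotheses of the WLS theorem are removed. With $p$ bias terms of unknown exponents, our error is uniformly dominated by $N(0,\gamma^2s^{4p}/k)$.
- **ii.** The constant $s^{4p}$ is exact, for estimators and for confidence sets. For $p=1$ it is the Feuerverger–Hall constant at $\rho_0$. Weak identification of $\rho$ therefore adds nothing to the worst-case risk.
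- **iii.** When $\sqrt k\,b(n/k)\to0$, the bound for $p=1$ improves to $N(0,\gamma^2s^2/k)$, which is the law of the least squares estimator that is told $\rho=\rho_0$.

Section 2 defines the estimator and proves its properties. Section 3 applies them to specific distributions and compares estimators. Section 4 concludes.

## 2. Materials and Methods

### 2.1 The proposed estimator

Fix $\rho_0<0$ and an integer $p\ge1$. Write $\tau=-\rho_0$, so that $s=1+1/\tau$, and let $u_j=j/k$. For $m=0,\dots,2p$, let $A_m$ be the intercept $a$ at the minimum of
$$\sum_{j=1}^k\Big(Z_j-a-\sum_{i=0}^{m-1}b_i\,u_j^{\tau}(\log u_j)^i\Big)^2 .$$
Thus $A_0$ is the Hill estimator, and $A_1$ is the least squares estimator in (1) with $\rho$ set to $\rho_0$.

For $x=(x_0,\dots,x_{2p})$ define
$$T(x)=\max_{\pi}\min_{\pi'}\sum_{i,j=0}^p\pi_i\pi'_j\,x_{i+j},$$
where $\pi$ and $\pi'$ range over probability vectors on $\{0,\dots,p\}$. This is the value of the zero-sum game with Hankel matrix $(x_{i+j})$, and it can be computed by linear programming. The proposed estimator is
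$$\hat\gamma_p=T(A_0,\dots,A_{2p}). \tag{2}$$
It is a weighted sum of the $Z_j$ with data-dependent weights.

For $p=1$, subtracting $A_1$ from every entry makes the matrix diagonal, which gives
$$\hat\gamma_1=\begin{cases}A_1+\dfrac{(A_0-A_1)(A_2-A_1)}{A_0-2A_1+A_2}&\text{if }(A_0-A_1)(A_2-A_1)>0,\\[2mm] A_1&\text{otherwise.}\end{cases} \tag{3}$$
The first line is the extrapolation formula of Aitken (1926). In the same way, (2) is a stabilised form of the transformation of Shanks (1955).

The model is imposed only on the part of the tail that the estimator uses. Let $t_n=n/(k+k^{2/3})$, and let $\varepsilon_n\downarrow0$, possibly very slowly. For an integer $q\ge0$, let $\mathcal F_n(q)$ be the set of $F$ such that, for all $x\ge1$,
$$\log U(t_nx)=c+\gamma\Big\{\log x+\int_1^x\beta(1/v)\frac{dv}{v}+r(x)\Big\},\qquad \beta(u)=\sum_{i=1}^q d_i\,u^{-\rho_i}, \tag{4}$$
where $c,d_i\in\mathbb R$, $\gamma>0$ and
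$$\rho_i\le\rho_0,\qquad \sup_{0<u\le1}|\beta(u)|\le\varepsilon_n,\qquad \sup_{x\ge1}|r(x)|\le\varepsilon_n/\sqrt k .$$
Model (1) corresponds to $q=1$. The standardised bias $\sqrt k\,\beta$ may have any order below $\sqrt k$. The exponents need not be separated, bounded below, or multiples of one another. Corollary 8 links these classes to Assumption ($R_\ell$).

#### 2.1.1 Properties of the proposed estimator

We begin with the limiting least squares weights. The calculation is the classical one behind the Müntz distance formula (Borwein and Erdélyi, 1995). The norm $\|\cdot\|$ is that of $L^2(0,1)$.

**Lemma 1.** *Let $a_1,\dots,a_m$ be positive, with repetitions allowed. Let $\mathcal V$ be spanned by $1$ and the functions $u^a(\log u)^i$, where $a$ is in the list and $i$ is less than its multiplicity. The unique $K\in\mathcal V$ with $\int_0^1Kg=g(0)$ for all $g\in\mathcal V$ satisfies*
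$$\int_0^1K(u)u^x\,du=\frac1{1+x}\prod_{i=1}^m\frac{(1+a_i)(a_i-x)}{a_i(1+a_i+x)}\quad(x\ge0),\qquad \|K\|^2=K(0)=\prod_{i=1}^m\Big(1+\frac1{a_i}\Big)^2 .$$

*Proof.* We have $\int_0^1u^{a+x}(\log u)^i\,du=(-1)^ii!\,(1+a+x)^{-i-1}$. By partial fractions, the displayed rational function is therefore the transform of some $K\in\mathcal V$. The constant term $K(0)$ is its residue at $x=-1$, which is the stated product. The rational function equals $1$ at $x=0$ and vanishes at each $a$ to its multiplicity. Hence $\int Kg=g(0)$ on $\mathcal V$. Taking $g=K$ gives $\|K\|^2=K(0)$. ∎

Let $\mathcal V_m$ and $K_m$ correspond to $a_1=\dots=a_m=\tau$, and put
$$y(\rho)=s\,\frac{\rho_0-\rho}{1-\rho_0-\rho},$$
which is nonnegative for $\rho\le\rho_0$. Since the spaces $\mathcal V_m$ are nested, Lemma 1 gives
$$\int_0^1K_m(u)u^{-\rho}\,du=\frac{\{-y(\rho)\}^m}{1-\rho},\qquad \int_0^1K_mK_{m'}=s^{2\min(m,m')}. \tag{5}$$
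So each bias term contributes an alternating geometric sequence to $A_0,A_1,\dots$, and the noise has the covariance of a random walk. These two facts lead to the main result, in which $\Phi$ is the standard normal distribution function.

**Theorem 2.** *(i) For $0\le q\le p$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n(q)}\ \sup_{z\ge0}\Big[\mathbb P_F\Big(\frac{\sqrt k\,|\hat\gamma_p-\gamma|}{\gamma}>z\,s^{p+q}\Big)-2\{1-\Phi(z)\}\Big]\le0 .$$

*(ii) Let $F_n\in\mathcal F_n(1)$ have a fixed exponent $\rho_1<\rho_0$ and $\sqrt k\,|d_1|\to\infty$. Then, with $y=y(\rho_1)$,*
$$\frac{\sqrt k(\hat\gamma_1-\gamma)}{\gamma}\to_d N\Big(0,\ 1+\frac{(s^2-1)(1+2y)^2+s^4-s^2}{(1+y)^4}\Big).$$

By (i), the interval
$$I_n=\Big[\frac{\hat\gamma_p}{1+zs^{2p}/\sqrt k},\ \frac{\hat\gamma_p}{1-zs^{2p}/\sqrt k}\Big] \tag{6}$$
has asymptotic coverage at least $2\Phi(z)-1$, uniformly over $\mathcal F_n(p)$. It is read as empty if $\hat\gamma_p\le0$.

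Three lemmas are needed for the proof. Call a function $f$ on $\mathbb R^{M+1}$ *monotone equivariant* if it is nondecreasing in each argument and $f(x+c\mathbf 1)=f(x)+c$ for all real $c$. Such a function is 1-Lipschitz for the maximum norm, because $x\le x'+\|x-x'\|_\infty\mathbf 1$ coordinatewise.

**Lemma 3.** *The function $T$ is monotone equivariant and positively homogeneous. Let $0\le q\le p$, and suppose that*
$$x_m=\sum_{i=1}^q\psi_i(-y_i)^m\qquad\text{for }0\le m\le p+q,$$
*with $\psi_i\in\mathbb R$ and $y_i\ge0$. Then $T(x)=0$, whatever the remaining coordinates of $x$.*

*Proof.* The first assertion follows from the definition. For the second, define $\pi$ by
$$\sum_i\pi_iw^i=\prod_{i=1}^q\frac{w+y_i}{1+y_i}.$$
As $y_i\ge0$, this is a probability vector supported on $\{0,\dots,q\}$. The polynomial vanishes at each $-y_i$, so $\sum_i\pi_ix_{i+j}=0$ for $0\le j\le p$. Using $\pi$ in the maximum gives $T(x)\ge0$. The matrix is symmetric, so using $\pi$ in the minimum gives $T(x)\le0$. ∎

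The next lemma is the key step. It is a comparison of peakedness in the sense of Birnbaum (1948). For $f=\max$ it is a form of Lévy's reflection inequality.

**Lemma 4.** *Let $S_m=\xi_0+\dots+\xi_m$ for $0\le m\le M$, where the $\xi_i$ are independent centred normal variables. If $f$ is monotone equivariant and $f(0)=0$, then*
$$\mathbb P(|f(S_0,\dots,S_M)|>z)\le\mathbb P(|S_M|>z)\qquad\text{for all }z\ge0 .$$

*Proof.* We use induction on $M$. If $M=0$, then $f(x)=x$.

Let $M\ge1$. By Fatou's lemma it is enough to treat $(1-\eta)f(x)+\eta x_M$ for $0<\eta<1$. We may therefore assume that, for each $w\in\mathbb R^M$, the continuous map $c\mapsto f(0,w-c\mathbf 1)$ decreases at rate at least $\eta$. It then has a unique zero, which we call $g(w)$.

The function $g$ is monotone equivariant on $\mathbb R^M$, and $g(0)=0$. By the Lipschitz property of $f$,
$$|f(0,w)|=|f(0,w)-f(0,w-g(w)\mathbf 1)|\le|g(w)| .$$

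Put $W=(S_1-\xi_0,\dots,S_M-\xi_0)$. This is a random walk independent of $\xi_0$, and $f(S)=\xi_0+f(0,W)$. The function $\chi(t)=\mathbb P(|\xi_0+t|>z)$ is even and nondecreasing in $|t|$. By the induction hypothesis, $|g(W)|$ is stochastically smaller than $|S_M-\xi_0|$. Hence
$$\mathbb P(|f(S)|>z)=\mathbb E\chi(f(0,W))\le\mathbb E\chi(g(W))\le\mathbb E\chi(S_M-\xi_0)=\mathbb P(|S_M|>z).\qquad∎$$

From now on $S=(S_0,\dots,S_{2p})$ is a walk of this kind with $\operatorname{Var}S_m=s^{2m}$.

**Lemma 5.** *There are random vectors $S^{(n)}\to_dS$, whose laws do not depend on $F$, such that uniformly over $F\in\mathcal F_n(q)$ and for $0\le m\le2p$,*
$$\frac{\sqrt k(A_m-\gamma)}{\gamma}=\sum_{i=1}^q\psi_i\{-y(\rho_i)\}^m+S^{(n)}_m+o_P(1),\qquad \psi_i=\frac{\sqrt k\,d_i\,(kt_n/n)^{-\rho_i}}{1-\rho_i}.$$

*Proof.* We have $A_m=k^{-1}\sum_jK_{m,k}(u_j)Z_j$, where $K_{m,k}\in\mathcal V_m$ solves
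$$k^{-1}\sum_jK_{m,k}(u_j)g(u_j)=g(0)\qquad\text{for all }g\in\mathcal V_m .$$
Functions in $\mathcal V_m$ have bounded variation, so the discrete and continuous Gram matrices differ by $O(1/k)$. The coefficients of $K_{m,k}$ are therefore within $O(1/k)$ of those of $K_m$. Put $J(v)=vK_{m,k}(v)$ for $0\le v\le1$ and $J(v)=0$ for $v>1$. Then $J$ is bounded, and Lipschitz on $[0,1]$, uniformly in $k$.

Write $X_{n-j+1,n}=U(1/Q_j)$, where $Q_1<\dots<Q_n$ are uniform order statistics. By Rényi's representation, the variables $E_j=j\log(Q_{j+1}/Q_j)$, $j\le k$, are independent standard exponentials. Since $nQ_{k+1}=k+O_P(\sqrt k)$, the event $\{Q_{k+1}\le1/t_n\}$ has probability tending to one.

Let $N(u)=\#\{j:Q_j\le u\}$ and $x_j=1/(t_nQ_j)$. On that event, (4) gives
$$\frac{A_m}{\gamma}-1=\frac1k\sum_{j=1}^kK_{m,k}(u_j)(E_j-1)+\int_0^{1/t_n}J\Big(\frac{N(u)}k\Big)\beta(t_nu)\frac{du}u+\sum_{j=1}^kJ(u_j)\{r(x_j)-r(x_{j+1})\}. \tag{7}$$

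Define $S_m^{(n)}$ as $\sqrt k$ times the first term. The weights are bounded, so the Lindeberg theorem and (5) give $S^{(n)}\to_dS$. Summation by parts shows that the third term is $O(\varepsilon_n/\sqrt k)$.

For the second term we claim that
$$\int_0^{1/t_n}\big|J(N(u)/k)-J(nu/k)\big|\frac{du}u=O_P(k^{-1/2}).$$
For $u<\min(Q_{k+1},k/n)$, both arguments of $J$ lie in $[0,1]$. Since $\mathbb E|N(u)-nu|\le\sqrt{nu}$, this range contributes at most $C\int_0^{k/n}\sqrt{nu}\,du/(ku)=2C/\sqrt k$ in expectation. The range between $Q_{k+1}$ and $k/n$ contributes at most $C|\log(nQ_{k+1}/k)|=O_P(k^{-1/2})$. Beyond it the integrand vanishes. This proves the claim.

As $|\beta|\le\varepsilon_n$, the second term of (7) equals
$$\int_0^1K_m(v)\,\beta(kt_nv/n)\,dv+O_P(\varepsilon_n/\sqrt k),$$
and (5) evaluates the integral. None of the error bounds depends on $F$. ∎

*Proof of Theorem 2.* Put $\nu_m=\sum_i\psi_i\{-y(\rho_i)\}^m$. Lemmas 3 and 5 give, uniformly over the class,
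$$\sqrt k(\hat\gamma_p-\gamma)/\gamma=T(\nu+S^{(n)})+o_P(1). \tag{8}$$
Couple $S^{(n)}$ with $S$ so that their difference tends to zero in probability. Since $T$ is 1-Lipschitz, for each $\eta>0$ we obtain, uniformly in $F$ and $x$,
$$\mathbb P_F\big(\sqrt k|\hat\gamma_p-\gamma|/\gamma>x\big)\le\mathbb P\big(|T(\nu+S)|>x-\eta\big)+o(1).$$

Let $M=p+q$, and condition on the increments $\xi_{M+1},\dots,\xi_{2p}$. Then $T(\nu+S)=f(S_0,\dots,S_M)$, where
$$f(x)=T\big(\nu+(x_0,\dots,x_M,\ x_M+\xi_{M+1},\ \dots,\ x_M+\xi_{M+1}+\dots+\xi_{2p})\big).$$
By Lemma 3, $f$ is monotone equivariant and $f(0)=0$. By Lemma 4, $|T(\nu+S)|$ is stochastically smaller than $|S_M|$, and $S_M\sim N(0,s^{2M})$. Letting $\eta\downarrow0$ proves (i).

In (ii), $\nu=\psi_1(1,-y,y^2)$ with $|\psi_1|\to\infty$ and $y>0$. By (3), $T$ is smooth near the points $\pm(1,-y,y^2)$. It vanishes at both, and its gradient there is $(y^2,2y,1)/(1+y)^2$. By homogeneity, (8) converges in distribution to
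$$\frac{y^2S_0+2yS_1+S_2}{(1+y)^2}=\xi_0+\frac{(1+2y)\xi_1+\xi_2}{(1+y)^2},$$
which has the stated variance. ∎

#### 2.1.2 Optimality of the proposed estimator

For a set $C\subset(0,\infty)$, write $|C|=\int_Cd\gamma/\gamma$ for its logarithmic length. For the interval (6), $\sqrt k\,|I_n|\le2zs^{2p}+o(1)$, with a nonrandom error term. In the next theorem the procedures may use the whole sample, including any external estimator of $\rho$ computed from it. Confidence sets are assumed jointly measurable in the data and $\gamma$.

**Theorem 6.** *Suppose that $\sqrt k\,\varepsilon_n\to\infty$, and let $z>0$.*

*(i) Every sequence of estimators $\tilde\gamma_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{F\in\mathcal F_n(p)}\mathbb P_F\Big(\frac{\sqrt k\,|\tilde\gamma_n-\gamma|}{\gamma}>z\,s^{2p}\Big)\ge2\{1-\Phi(z)\}.$$

*(ii) If $\liminf_n\inf_{F\in\mathcal F_n(p)}\mathbb P_F(\gamma\in C_n)\ge2\Phi(z)-1$, then*
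$$\liminf_{n\to\infty}\sup_{F\in\mathcal F_n(p)}\sqrt k\,\mathbb E_F|C_n|\ge2zs^{2p}.$$

*(iii) There are no estimators $\tilde\gamma_n$ and constant $v>0$ such that $\sqrt k(\tilde\gamma_n-\gamma)/\gamma\to_dN(0,v)$ along every sequence $F_n\in\mathcal F_n(1)$.*

Thus $\hat\gamma_p$ and $I_n$ are asymptotically minimax. Part (iii) shows that the inequality in Theorem 2(i) cannot be turned into a uniform centred normal limit by choosing another estimator.

The proof rests on a likelihood expansion of the type used by Drees (2001). For $g$ continuous on $[0,1]$ and continuously differentiable on $(0,1]$, put $\|g\|_*=\sup_u\{|g(u)|+|ug'(u)|\}$. When $\|g\|_*\le1/4$, define $F_n[g]$ by
$$U(t)=t\quad(1\le t\le t_n),\qquad \log U(t_nx)=\log(t_nx)+\int_1^xg(1/v)\frac{dv}v\quad(x\ge1).$$
Its EVI is $1+g(0)$.

**Lemma 7.** *Suppose that $\|g_n\|_*\to0$, that $\sup_n\|f_n\|_*<\infty$, and that $f_n\to f$ pointwise. Let $L_n$ be the likelihood ratio of a sample from $F_n[g_n+f_n/\sqrt k]$ with respect to one from $F_n[g_n]$. Under the latter,*
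$$\mathbb E\big|L_n-\exp\{\Delta_n(f)-\|f\|^2/2\}\big|\to0 .$$
*Here $\Delta_n(f)$ is linear in $f$, and its moment generating function converges everywhere to that of $N(0,\|f\|^2)$.*

*Proof.* The two distributions agree below $t_n$ and give mass $1/t_n$ to $(t_n,\infty)$. The number $N$ of observations above $t_n$ is binomial, and $N/k\to_p1$. For $0\le\theta\le1$ put
$$\Psi_\theta(x)=x+\int_0^x(g_n+\theta f_n/\sqrt k)(e^{-v})\,dv,\qquad G_n(x)=\int_0^xf_n(e^{-v})\,dv,$$
and define $G$ from $f$ in the same way. Under $F_n[g_n+\theta f_n/\sqrt k]$, the log-excesses $Y_i$ over $t_n$ have density $p_\theta(w)=e^{-x}/\Psi_\theta'(x)$, where $x=\Psi_\theta^{-1}(w)$. Differentiation gives
$$\sqrt k\,\partial_\theta\log p_\theta(w)=\frac{G_n(x)}{\Psi_\theta'(x)}\Big(1+\frac{\Psi_\theta''(x)}{\Psi_\theta'(x)}\Big)-\frac{G_n'(x)}{\Psi'_\theta(x)}.$$

Now $\Psi_\theta'\to1$ and $\Psi_\theta''\to0$ uniformly, and the $G_n'$ are uniformly bounded and uniformly Lipschitz. So $\zeta_n=\sqrt k\log(p_1/p_0)$ satisfies $|\zeta_n(w)|\le C(1+w)$ and converges pointwise to $\zeta=G-G'$. Also $p_0(w)\to e^{-w}$ and $p_0(w)\le2e^{-w/2}$.

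Integration by parts gives $\int G^2e^{-w}\,dw=2\int GG'e^{-w}\,dw$ and $\int\zeta e^{-w}\,dw=0$. Hence $\int\zeta^2e^{-w}\,dw=\|f\|^2$. By dominated convergence,
$$\int\zeta_n^2p_0\to\|f\|^2,\qquad \int(\zeta_n-\zeta)^2p_0\to0 .$$
Expanding the identity $\int e^{\zeta_n/\sqrt k}p_0=1$ to second order gives $\sqrt k\int\zeta_np_0\to-\|f\|^2/2$. Therefore
$$\log L_n=\Delta_n(f)-\tfrac12\|f\|^2+o_P(1),\qquad \Delta_n(f)=k^{-1/2}\sum_{i\le N}\Big\{\zeta(Y_i)-\int\zeta p_0\Big\}.$$

For real $a$,
$$\mathbb Ee^{a\Delta_n(f)}=\Big(1+\frac{a^2\|f\|^2+o(1)}{2kt_n}\Big)^n\to e^{a^2\|f\|^2/2}.$$
Thus $\bar L_n=\exp\{\Delta_n(f)-\|f\|^2/2\}$ is uniformly integrable, and $\mathbb E\bar L_n\to1=\mathbb EL_n$. Since $L_n-\bar L_n\to_p0$, it follows that $\mathbb E|L_n-\bar L_n|=2\,\mathbb E(\bar L_n-L_n)_++o(1)\to0$. ∎

*Proof of Theorem 6.* **A least favourable family.** Choose distinct $\tau_1,\dots,\tau_p>\tau$. Let $K$ be the function of Lemma 1 for the list in which each $\tau_i$ appears twice. Put $\sigma=\prod_i(1+1/\tau_i)^2$, which can be made arbitrarily close to $s^{2p}$. By Lemma 1, for some constants $a_i$ and $b_i$,
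$$f:=K/\sigma^2=1+\sum_{i=1}^p(a_i+b_i\log u)u^{\tau_i},\qquad \|f\|=1/\sigma .$$

With $\delta_n=\varepsilon_n/(2p)$, define
$$g_{n,h}(u)=\frac h{\sqrt k}+\sum_{i=1}^p\Big(\delta_n+\frac{ha_i}{\sqrt k}\Big)u^{\tau_i+hb_i/(\delta_n\sqrt k)} .$$
Fix $H>0$. Since $\delta_n\sqrt k\to\infty$, for large $n$ and all $|h|\le H$ the distribution $F_n[g_{n,h}]$ belongs to $\mathcal F_n(p)$, with $\gamma=1+h/\sqrt k$ and $r=0$. Moreover, $\sqrt k(g_{n,h}-g_{n,0})$ is bounded in $\|\cdot\|_*$ and converges pointwise to $hf$. By Lemma 7, the likelihood ratio $L_{n,h}$ with respect to $h=0$ is approximated in $L^1$ by $\exp\{h\Delta_n(f)-h^2/(2\sigma^2)\}$.

**Parts (i) and (ii).** We use a Lagrangian bound, following Pratt (1961), Elliott et al. (2015) and Zhou (2026). Given $C_n$, let $C^*=\{h\in[-H,H]:1+h/\sqrt k\in C_n\}$. Its Lebesgue measure is at most $(\sqrt k+H)|C_n|$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\lambda=\varphi_\sigma(z\sigma)$. By Fubini's theorem,
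$$\int_{-H}^H\{\mathbb P_h(h\in C^*)-\lambda\,\mathbb E_h\mathrm{Leb}(C^*)\}\,dh\le\mathbb E_0\int_{-H}^H\Big(L_{n,h}-\lambda\int_{-H}^HL_{n,h'}\,dh'\Big)_+dh .$$
By the $L^1$ approximation, dominated convergence and uniform integrability, the right side tends to
$$\int_{-H}^H\int_{\mathbb R}\Big(\varphi_\sigma(x-h)-\lambda\int_{-H}^H\varphi_\sigma(x-h')\,dh'\Big)_+dx\,dh .$$
Divide by $2H$ and let $H\to\infty$. The limit is $\int(\varphi_\sigma-\lambda)_+=2\Phi(z)-1-2\lambda z\sigma$. Consequently, with infimum and supremum over $\mathcal F_n(p)$,
$$\limsup_n\Big\{\inf_F\mathbb P_F(\gamma\in C_n)-\lambda\sqrt k\,\sup_F\mathbb E_F|C_n|\Big\}\le2\Phi(z)-1-2\lambda z\sigma . \tag{9}$$
Letting $\sigma\uparrow s^{2p}$ gives (ii).

For (i), apply (9) to $C_n=\{\gamma>0:\sqrt k|\tilde\gamma_n-\gamma|\le z\sigma\gamma\}$, for which $\sqrt k\,|C_n|\le2z\sigma+o(1)$. Its worst-case coverage is then asymptotically at most $2\Phi(z)-1$. Replace $z$ by $zs^{2p}/\sigma$ and let $\sigma\uparrow s^{2p}$.

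**Part (iii).** The argument differentiates a power function, in the manner of Hirano and Porter (2012). Suppose that such estimators exist, and let $B_n=\{\tilde\gamma_n\le1\}$. Apply Lemma 7 with $g_n=0$, and put $D_n(f)=\mathbb E\{\mathbf 1_{B_n}\Delta_n(f)\}$. The functional $D_n$ is linear, and $\limsup_n|D_n(f)|\le\|f\|$.

Under $F_n[0]$ the probability of $B_n$ tends to $1/2$. Expanding the exponential in Lemma 7 therefore gives, for $\|f\|\le1$,
$$\limsup_n\big|\mathbb P_{F_n[f/\sqrt k]}(B_n)-\tfrac12-D_n(f)\big|\le C\|f\|^2. \tag{10}$$

Take $f=hu^x$ with $x>\tau$. Then $\gamma=1$, so the probability in (10) tends to $1/2$. Letting $h\to0$ shows that $D_n(u^x)\to0$. These powers span a dense subspace of $L^2(0,1)$, so $D_n(1)\to0$.

Now take $f\equiv h$. Then $\gamma=1+h/\sqrt k$, and (10) gives $|\Phi(-h/\sqrt v)-1/2|\le Ch^2$. This is false for small $h\neq0$. ∎

## 3. Results and Discussion

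### 3.1 Application to Pareto-type distributions

**Corollary 8.** *For a fixed $F$, the bound of Theorem 2(i) holds in each of the following cases.*

1. *With $q=0$, if ($R_\ell$) holds for any $\rho<0$ and $\sqrt k\,b(n/k)\to0$.*
2. *With $q=1$, if ($R_\ell$) holds with $\rho\le\rho_0$ and $\sqrt k\,b(n/k)=O(1)$.*
3. *With $q\le p$, if $\log\ell(t)=c+\sum_{i\le q}c_it^{\rho_i}+O(t^{-\eta})$ for some $\eta>0$, all $\rho_i\le\rho_0$, and $k=o(n^{2\eta/(1+2\eta)})$.*

*Proof.* Under ($R_\ell$), the function $\log\ell(t)$ has a finite limit $c$, and $\log\ell(t)-c\sim b(t)/\rho$ (de Haan and Ferreira, 2006, Theorem B.2.2). For a regularly varying function of negative index, $b(tx)/b(t)\to x^\rho$ uniformly in $x\ge1$ (Bingham et al., 1987, Theorem 1.5.2). Hence
$$\sup_{x\ge1}\Big|\log\frac{\ell(t_nx)}{\ell(t_n)}-b(t_n)\frac{x^\rho-1}\rho\Big|=o(|b(t_n)|),\qquad b(t_n)\sim b(n/k).$$
In case 1, put the whole second-order term into $r$. In case 2, take $d_1=b(t_n)/\gamma$ and $\rho_1=\rho$. In case 3, take $d_i=c_i\rho_it_n^{\rho_i}/\gamma$, and note that $\sqrt k\,t_n^{-\eta}\to0$. Each time, $F\in\mathcal F_n(q)$ for large $n$ and a suitable $\varepsilon_n\downarrow0$. ∎

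Case 1 is the setting of Ocran et al. (2021), without an estimator of $\rho$. Table 1 illustrates case 3. For both distributions $\log\ell$ is a power series in $t^\rho$, so one may take $q=p$ and $\eta=(p+1)|\rho|$.

**Table 1.** Admissible ranges $k=o(n^a)$, for $\rho\le\rho_0$.

| Distribution | $1-F(x)$ | $\rho$ | $a$ for the WLS theorem | $a$ for $\hat\gamma_p$ |
|---|---|---|---|---|
| Burr | $(1+x^\alpha)^{-\lambda}$ | $-1/\lambda$ | $2/(\lambda+2)$ | $(2p+2)/(\lambda+2p+2)$ |
| Fréchet | $1-\exp(-x^{-\alpha})$ | $-1$ | $2/3$ | $(2p+2)/(2p+3)$ |

### 3.2 Comparison with existing estimators

We first justify the correction stated in the Introduction. Take $\rho=-1$ and $\hat\rho\equiv-1$, which satisfies the hypotheses of the WLS theorem. The WLS intercept is $k^{-1}\sum_jK^{(k)}(u_j)Z_j$ for a quadratic $K^{(k)}$. Its coefficients are within $O(1/k)$ of those of
$$K(u)=6(1-u)(1-2u),$$
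the only quadratic with $K(1)=0$, $\int_0^1K=1$ and $\int_0^1uK(u)\,du=0$. The proof of Lemma 5 applies to this kernel and gives the limiting variance $\gamma^2\|K\|^2=24\gamma^2/5$.

Table 2 compares the estimators when the working value of $\rho$ is $-1$. The three linear estimators have a bias of order $d_1$ for every $\rho_1<-1$. Their normalised errors are therefore unbounded over $\mathcal F_n(1)$ when $\sqrt k\,\varepsilon_n\to\infty$.

**Table 2.** Second moments of the limit laws of $\sqrt k(\hat\gamma-\gamma)/\gamma$, for $\rho_0=-1$.

| Estimator | $\sqrt k\,b(n/k)\to0$ | Worst case over $\mathcal F_n(1)$ |
|---|---|---|
| Hill, $A_0$ | $1$ | unbounded |
| Least squares, $A_1$ | $4$ | unbounded |
| WLS | $24/5$ | unbounded |
| Proposed, $\hat\gamma_1$ | at most $4$ | $16$, which is minimax |

Theorem 6 does not conflict with the variance $\gamma^2$ obtained by Caeiro et al. (2005). That result estimates the second-order parameters at a level $k_1\gg k$, where (4) assumes nothing. If (4) does hold at level $k_1$, then $\hat\gamma_p$ can be computed at that level and has the smaller error $O_P(k_1^{-1/2})$.

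The optimality proved here is a worst-case property. When the bias is large and $\rho<\rho_0$, joint fitting can have a smaller variance than the one in Theorem 2(ii). When the bias is small, the variable-length sets of Zhou (2026) can be shorter than (6). By Theorem 6, no procedure improves on $\hat\gamma_p$ or $I_n$ in the worst case. All these comparisons are asymptotic, and no simulations are reported.

## 4. Conclusion

We combined $2p+1$ nested least squares fits to the log-spacings through the value of a matrix game. The resulting estimator removes $p$ bias terms without estimating their exponents. Its error is uniformly dominated by a normal law with variance $\gamma^2k^{-1}\{(1-\rho_0)/\rho_0\}^{4p}$, and no estimator or confidence set has a smaller worst-case constant. The method requires an upper bound $\rho_0$ and a choice of $k$. A data-driven choice of $k$ that preserves the exact constant remains to be found.

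## References

Aitken, A. C. (1926). On Bernoulli's numerical solution of algebraic equations. *Proc. Roy. Soc. Edinburgh* 46, 289–305.

Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. *Extremes* 2, 177–200.

Beirlant, J., Dierckx, G., Guillou, A. and Stărică, C. (2002). On exponential representations of log-spacings of extreme order statistics. *Extremes* 5, 157–180.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* 19, 76–81.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Caeiro, F., Gomes, M. I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. *REVSTAT* 3, 113–136.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

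Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29, 266–294.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* 27, 760–781.

Gomes, M. I. and Martins, M. J. (2002). "Asymptotically unbiased" estimators of the tail index based on external estimation of the second order parameter. *Extremes* 5, 5–31.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Henriques-Rodrigues, L., Caeiro, F. and Gomes, M. I. (2026). Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3, 1163–1174.

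Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

Ocran, E., Minkah, R. and Doku-Amponsah, K. (2021). A reduced-bias weighted least squares estimation of the extreme value index. arXiv:2110.08570.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.* 34, 1–42.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
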